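# Tracking Drifting Concepts From Dependent Examples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Helmbold and Long showed that a target drifting within a class of VC-dimension $d$ can be predicted from independent examples with mistake probability $\epsilon$ if it moves by at most a constant times $\epsilon^2/(d\ln\frac1\epsilon)$ per trial. Long later removed the logarithm. We determine how much of that improvement survives when the examples are dependent.

Suppose that the domain is countable, the targets are fixed in advance, and the examples come from an unknown stationary Markov chain that mixes, in separation distance, within $\tau$ steps. We show that every class of VC-dimension $d$ can be tracked at drift rates up to a constant times
$$\frac{\epsilon^2}{d\,\ln(2\min\{\tau,1/\epsilon\})}.$$
For halfspaces and axis-aligned boxes in at least three dimensions, and $\epsilon\le 1/200$, no strategy can improve this by more than a constant factor. Thus slow mixing costs a factor of at most order $\ln (2\tau)$, whereas minimizing disagreements can lose a factor of order $\tau$.

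For arbitrary stationary ergodic examples, with a start-up period that may depend on the process, the original rate $\epsilon^2/(d\ln\frac1\epsilon)$ remains achievable. For the same two classes it is optimal, logarithm included. Our strategies are not claimed to be computationally efficient.

## 1 Introduction

An inspector is responsible for a large building whose pipes slowly corrode and are slowly repaired. Before testing each joint, she guesses whether it leaks. She does not visit independently chosen joints, since she has to walk from one to the next, and she may spend an hour in a single corridor. It is tempting to count that hour as one observation. On the other hand, what she learns at one end of the corridor helps her at the other end. How much does she lose by having to walk?

Helmbold and Long (1994) studied the case of independent observations. On trial $t$ the learner receives a point $x_t$ with distribution $D$, predicts $f_t(x_t)$, and is told the answer. The targets $f_t$ are chosen in advance from a class $\mathcal H$ of VC-dimension $d$, and consecutive targets differ on a set of probability at most $\Delta$. They proved that minimizing disagreements with recent examples keeps the mistake probability below $\epsilon$ when $\Delta$ is at most of order $\epsilon^2/(d\ln\frac1\epsilon)$. They also proved that order $\epsilon^2/d$ cannot be exceeded for halfspaces and boxes, and asked about the gap. Long (1999) closed it by achieving $\epsilon^2/d$.

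We keep this model, including its demand for a guarantee on every sufficiently late trial, but let the points form a stationary sequence on a countable domain. For a Markov chain, $\tau$ denotes a number of steps after which every state has at least half its stationary probability, from any start. Write $R=\min\{\tau,1/\epsilon\}$. We prove the following.

- Drift up to $c_1\epsilon^2/(d\ln\frac1\epsilon)$ can be tolerated for every stationary ergodic sequence, after a start-up period depending on its law (Corollary 6).
- Drift up to $c_2\epsilon^2/(d\ln 2R)$ can be tolerated for Markov chains with parameter $\tau$, after a start-up period that is the same for all such chains (Corollary 10).
- For halfspaces and boxes in $n\ge3$ dimensions and $\epsilon\le1/200$, there is a chain with parameter $\tau$ under which no strategy tolerates drift $c_3\epsilon^2/(n\ln 2R)$, even if it knows the chain (Theorem 13).
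- Minimizing disagreements, with any window or weights and with ties resolved toward smaller concepts, can fail at drift $c_4\epsilon^2/(d\tau)$, for $\tau\ge 2$ and $\epsilon\le 1/200$ (Theorem 14).

Here the $c_i$ are absolute constants. Long's rate and the rate of Helmbold and Long are therefore the two ends, $\tau=1$ and $\tau\ge1/\epsilon$, of one tight bound.

The usual treatment of dependent data discards examples until those remaining are nearly independent. In tracking, keeping every $\tau$th example multiplies the drift between examples by $\tau$. We instead keep whole blocks of $\tau$ examples and use them in two stages. The first stage guesses all the labels of a block at once and is rarely wrong. The second stage learns only from blocks on which the first was wrong. There are few such blocks, so $\mathcal H$ has few labelings of them, and this is where the factor $\ln\tau$ arises. For the matching limit, the chain occasionally sweeps through a binary tree in breadth-first order. A sweep of length $\tau$ then poses about $\log_2\tau$ questions whose answers cannot be anticipated.

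Learning a fixed target from Markovian examples goes back to Aldous and Vazirani (1990), whose model Helmbold and Long contrast with their own. See also Yu (1994), Gamarnik (2003), and Adams and Nobel (2010). Ziemann and Tu (2022) show that, under moment conditions, mixing need not affect the leading term in regression with a fixed target. Voitovych, Shetty, Golowich and Rakhlin (2026) learn VC classes under dependent processes that the learner can simulate.

The closest work combining drift and dependence is that of Hanneke and Yang (2019). They minimize empirical loss on a thinned window, and they raise the problem of proving lower bounds. Their setting allows noise, changing marginals and polynomial mixing rates, so our results do not subsume theirs. In the model considered here, we replace the linear cost of thinning by a logarithmic cost and show that this is optimal. The tools we borrow are credited where they are used.

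## 2 Notation and Preliminaries

Throughout, $X$ is countable and $\mathcal H$ is a class of $\{0,1\}$-valued functions on $X$ of VC-dimension $d$, where $1\le d<\infty$. We assume $0<\epsilon\le1/2$ and $\Delta>0$. We write $D(f\ne g)$ for the probability under $D$ that $f$ and $g$ disagree, $|u-v|$ for Hamming distance, and $\|\cdot\|$ for total variation distance. A *trace* of a class on a list of points is a labeling of the list by a member of the class.

A *source* is the law of a stationary sequence $x_1,x_2,\ldots$ in $X$. Its marginal is denoted by $D$. For a positive integer $\tau$, a *$\tau$-source* is a stationary Markov chain whose transition matrix $P$ satisfies
$$P^\tau(x,y)\ge D(y)/2 \tag{2.1}$$
for all $x,y$ in the support of $D$. In other words, its separation distance at time $\tau$ is at most $1/2$. Independent examples form a $\tau$-source for every $\tau$. A finite reversible chain with total variation mixing time $t_{\rm mix}$ is a $4t_{\rm mix}$-source (see Levin and Peres, 2017).

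A sequence $\langle f_t\rangle$ in $\mathcal H$ is *$(\Delta,D)$-admissible* if $D(f_t\ne f_{t+1})\le\Delta$ for all $t$. The sequence does not depend on the points drawn. A *strategy* is a randomized map from the past examples and the current point to a prediction. It may depend on $\mathcal H,\epsilon,\Delta$ and $\tau$.

We call $\mathcal H$ *$(\epsilon,\Delta,\tau)$-trackable* if there are a strategy and an $m_0$ such that, for every $\tau$-source and every admissible sequence, the mistake probability on each trial $m\ge m_0$ is at most $\epsilon$. We call it *$(\epsilon,\Delta,\infty)$-trackable* if one strategy does this for all ergodic sources, with $m_0$ allowed to depend on the source but not on the targets.

When analyzing a strategy on one trial, we usually renumber so that this is trial $0$. A *$W$-rule* is a randomized prediction rule that uses only $x_0$ and the examples of trials $-W,\ldots,-1$.

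We need two standard facts.

**Lemma 1 (Sauer (1972)):** *For $0<\alpha\le1$, a class of VC-dimension at most $d$ has at most*
$$\sum_{i\le d}\binom si\le(1+\alpha)^s\alpha^{-d}$$
*traces on $s$ points. For $s\ge d\ge1$, it has at most $(es/d)^d$.*

For a finite list $G$ of points, fix a set $N(G)\subseteq\mathcal H$ containing one function for each trace on $G$. Let $f^G$ be the member of $N(G)$ that agrees with $f$ on $G$.

**Lemma 2 (Blumer, et al (1989); see Lemma 2 of Helmbold and Long (1994)):** *Let $0<\gamma\le1/2$, and let $G$ consist of $s(\gamma)=\lceil\frac{64d}\gamma\ln\frac{64}\gamma\rceil$ independent draws from $D$. For each $f\in\mathcal H$, the probability that $D(f\ne f^G)\ge\gamma$ is at most $\gamma$.*

The next lemma is the splitting construction of Athreya and Ney (1978) and Nummelin (1978). The *gap* between two intervals of trials is the first time of the later interval minus the last time of the earlier one.

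**Lemma 3:** *Consider the pieces of a $\tau$-source on $r+1$ successive disjoint intervals.*

*(a) Suppose that all gaps equal $\tau$. Mark each piece except the last, using fresh randomness, with probability $D(y)/(2P^\tau(x,y))$, where $x$ is its last point and $y$ is the first point of the next piece. Then the marks are independent fair bits. Given the marks, the marked pieces and the last piece are independent, and each has its unconditional law.*

*(b) If all gaps equal $k\tau$, the joint law of the pieces is within $r2^{-k}$ of the product of their laws.*

**Proof:** Put $P_1(x,y)=D(y)$ and $P_0=2P^\tau-P_1$. By (2.1), both are transition matrices, and both preserve $D$. In the joint probability of the pieces and the marks, a gap with mark $c$ contributes the factor $\frac12P_c(x,y)$. So we may generate the marks first, as fair bits, and then cross each gap using $P_c$. Every piece then starts with distribution $D$, and the process restarts independently after every marked piece. This proves (a).

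For (b), note that $P^{k\tau}=(1-2^{-k})P_1+2^{-k}P_0^k$. Replacing the transition across one gap by $P_1$ therefore changes the joint law by at most $2^{-k}$. □

The following lemma lets us design rules as though the chain were known.

**Lemma 4:** *Fix $W$ and a finite $\tau$. Suppose that for each $\tau$-source $\mu$ there is a $W$-rule $A_\mu$ whose mistake probability under $\mu$ is at most $\epsilon/2$ for every $(2\Delta,D)$-admissible sequence. Then $\mathcal H$ is $(\epsilon,\Delta,\tau)$-trackable.*

**Proof:** Let $\gamma=\min\{\Delta/4,\ \epsilon/(4W+12)\}$ and $s=s(\gamma)$. A *window* is a run of $W+1$ consecutive points. Suppose for now that we have auxiliary windows from the true source $\mu$, independent of each other and of the current window $x_{-W},\ldots,x_0$.

Form $G$ from the first points of $s$ auxiliary windows, and let $\kappa(x)=(h(x))_{h\in N(G)}$. For any source $\mu'$, let $Q_{\mu'}$ be the law of a window after $\kappa$ is applied to each point. These laws live on a common set of at most $2^{2^s(W+1)}$ elements. Hence some number $s'$ of further windows, depending only on $s$, $W$ and $\gamma$, gives an empirical law $\hat Q$ with $\|\hat Q-Q_\mu\|\le\gamma$ with probability at least $1-\gamma$.

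The strategy chooses a $\tau$-source $\mu'$ with $\|Q_{\mu'}-\hat Q\|\le\gamma$. It draws $x'_{-W},\ldots,x'_0$ from $\mu'$, conditioned on $\kappa(x'_t)=\kappa(x_t)$ for all $t$. It then runs $A_{\mu'}$ on these points with the observed labels. If either the choice or the conditioning is impossible, it predicts $0$.

Let $g_t=f_t^G$. Except with probability $(W+2)\gamma$, we have $\|\hat Q-Q_\mu\|\le\gamma$ and $D(f_t\ne g_t)<\gamma$ for $-W\le t\le0$. Fix auxiliary windows for which this holds. Then $\mu'$ exists and $\|Q_{\mu'}-Q_\mu\|\le2\gamma$. Since $g_t(x)$ is determined by $\kappa(x)$, consecutive $g_t$ disagree with probability at most $\Delta+4\gamma\le2\Delta$ under the marginal of $\mu'$.

Replacing each label $f_t(x_t)$ by $g_t(x_t)$ changes the mistake probability by at most $(W+1)\gamma$. After this replacement, the experiment depends on the current window only through its image under $\kappa$. Changing the law of that image to $Q_{\mu'}$ costs at most $2\gamma$. The points $x'_t$ then have law $\mu'$ and labels $g_t(x'_t)$, so $A_{\mu'}$ errs with probability at most $\epsilon/2$.

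Finally, take the auxiliary windows from the actual past, with gaps $k\tau$, where $(s+s')2^{-k}\le\gamma$. The number of past trials needed does not depend on $\mu$. By Lemma 3(b), the mistake probability is at most $\epsilon/2+(2W+6)\gamma\le\epsilon$. □

## 3 Tracking with stationarity alone

In this section we recover the rate of Helmbold and Long without any mixing assumption. The rule is the randomized weighted majority algorithm of Littlestone and Warmuth (1994), with discounted losses (see Chernov and Zhdanov, 2010), run on a finite cover as in Benedek and Itai (1991). Such algorithms are normally analyzed by summing over trials. Stationarity lets us bound the mistake probability on a single trial.

Fix a finite nonempty set $N$ of concepts, an integer $W\ge1$, and $0<\theta\le1/2$. Put $\lambda=1-\theta$ and
$$C(h)=\sum_{a=1}^W\lambda^a\,\mathbf 1[h(x_{-a})\ne f_{-a}(x_{-a})].$$
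The *discounting rule* draws $h\in N$ with probability proportional to $e^{-C(h)}$ and predicts $h(x_0)$.

**Theorem 5:** *For every source and every $(\Delta,D)$-admissible sequence, the discounting rule errs with probability at most*
$$2\Big(\min_{h\in N}D(h\ne f_0)+2\theta\ln|N|+\frac{2\Delta}\theta+e^{-\theta W}\Big).$$

**Proof:** For $U:N\to\mathbf R$, define
$$\Psi(U)=-\ln\Big(\frac1{|N|}\sum_{h\in N}e^{-U(h)}\Big).$$
This functional is monotone, and adding a constant to $U$ adds that constant to $\Psi(U)$. Also $\Psi(U)\le U(h)+\ln|N|$ for every $h$, and $\Psi(\lambda U)\ge\lambda\Psi(U)$ by Jensen's inequality.

Let $p$ be the mistake probability given the points, and let $C^+(h)=C(h)+\mathbf 1[h(x_0)\ne f_0(x_0)]$. Then
$$\Psi(C^+)-\Psi(C)=-\ln\big(1-(1-1/e)p\big)\ge p/2. \tag{3.1}$$

Now advance the points by one trial while leaving the targets in place:
$$C'(h)=\sum_{a=1}^W\lambda^a\,\mathbf 1[h(x_{1-a})\ne f_{-a}(x_{1-a})].$$
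By stationarity, the random functions $C'$ and $C$ have the same law. For every $h$ we have $\lambda C^+(h)\le C'(h)+\xi$, where
$$\xi=\lambda^{W+1}+\sum_{a=1}^W\lambda^a\,\mathbf 1[f_{1-a}(x_{1-a})\ne f_{-a}(x_{1-a})].$$
Thus $\lambda\Psi(C^+)\le\Psi(C')+\xi$. Admissibility gives $\mathbf E\xi\le\lambda(\lambda^W+\Delta/\theta)$. Taking expectations and using (3.1), we obtain
$$\frac{\mathbf Ep}2\le\frac\theta\lambda\,\mathbf E\Psi(C)+\lambda^W+\frac\Delta\theta. \tag{3.2}$$

For any $h\in N$ we have $D(h\ne f_{-a})\le D(h\ne f_0)+a\Delta$, so
$$\mathbf E\Psi(C)\le\ln|N|+\frac\lambda\theta D(h\ne f_0)+\frac\lambda{\theta^2}\Delta.$$
Substitute this into (3.2) and use $1/2\le\lambda\le e^{-\theta}$. □

**Corollary 6:** *There is an absolute constant $c_1>0$ such that, if $\Delta\le c_1\epsilon^2/(d\ln\frac1\epsilon)$, then $\mathcal H$ is $(\epsilon,\Delta,\tau)$-trackable for every $\tau$, including $\tau=\infty$.*

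**Proof:** Set
$$\gamma=\frac\epsilon{30},\qquad s=s(\gamma),\qquad\theta=\frac\gamma{d\ln(es/d)},\qquad W=\Big\lceil\frac1\theta\ln\frac1\gamma\Big\rceil.$$
Since $\ln(es/d)=O(\ln\frac1\epsilon)$, a small enough $c_1$ ensures $2\Delta\le\gamma\theta$.

Suppose that $D$ is known. Draw $G$ from $D^s$ and use the discounting rule with $N=N(G)$. Lemma 1 gives $\theta\ln|N|\le\gamma$, and Lemma 2 gives $\mathbf E\,D(f_0^G\ne f_0)\le2\gamma$. By Theorem 5, the mistake probability at drift $2\Delta$ is at most $14\gamma\le\epsilon/2$. For finite $\tau$, Lemma 4 finishes the proof.

For $\tau=\infty$, on trial $m$ draw $G$ instead from the empirical distribution $\hat D_m$ of $x_1,\ldots,x_m$. This changes the joint law of $G$ and the points by at most $s\,\mathbf E\|\hat D_m-D\|$. By the ergodic theorem, $\hat D_m(x)\to D(x)$ almost surely for each $x$. Since $X$ is countable, $\mathbf E\|\hat D_m-D\|\to0$. The change is therefore at most $\epsilon/2$ from some trial on, and that trial depends only on the source and the fixed parameters. □

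## 4 Paying only the logarithm of the mixing time

We now replace $\ln\frac1\epsilon$ by $\ln2\tau$. We begin by showing how to guess a whole missing block of labels from the other blocks, some of whose labels may be wrong. The number of blocks guessed incorrectly has a bound that does not involve the block length.

View $y\in\{0,1\}^{rb}$ as $r$ blocks $y_1,\ldots,y_r$ of $b$ bits each, and let $y_{-i}$ be $y$ with block $i$ deleted. For $b=1$, the following lemma is, apart from its constant, due to Long (1999), who built on Haussler, Littlestone and Warmuth (1994). The proof uses shifting (Frankl, 1983; Haussler, 1995) and a one-inclusion hypergraph (Rubinstein, Bartlett and Rubinstein, 2009).

**Lemma 7:** *Let $V\subseteq\{0,1\}^{rb}$ be nonempty and of VC-dimension at most $d$. There are maps $g_1,\ldots,g_r$ such that every $y\in\{0,1\}^{rb}$ satisfies*
$$|\{i:g_i(y_{-i})\ne y_i\}|\le c(y),\qquad\text{where } c(y)=6\big(d+\min_{v\in V}|y-v|\big).$$

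**Proof:** Let $V_k$ be the set of vectors within distance $k$ of $V$. If $V_k$ shatters $s$ coordinates, then every pattern on them is a trace of $V$ with at most $k$ bits changed. Lemma 1 with $\alpha=1/4$ gives $2^s\le(5/4)^{2s}4^{d+k}$. Since $(32/25)^6>4$, it follows that $s\le6(d+k)$.

For $U\subseteq\{0,1\}^{rb}$, write $U_{-i}=\{y_{-i}:y\in U\}$. We claim that
$$\sum_{i=1}^r\big(|U|-|U_{-i}|\big)\le\sum_{y\in U}c(y). \tag{4.1}$$

To *shift* a set at a coordinate, clear that bit in each member for which the result is not already a member. Shifting preserves cardinality, and it preserves inclusion between sets. It also never increases the number of traces on a set $A$ of coordinates. Indeed, a shift outside $A$ leaves the traces unchanged, and after a shift inside $A$ every trace belongs to the shift of the original set of traces.

Apply one common sequence of shifts to all the sets $U\cap V_k$ until each is closed under clearing bits. This terminates because every nontrivial shift removes a $1$. Call the resulting sets $U^*_k$, and call the largest of them, which comes from $U$ itself, $U^*$.

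The support of any $w\in U_k^*$ is shattered by $U_k^*$, and hence by $U\cap V_k$. So $w$ has at most $6(d+k)$ ones. The sets $U_k^*$ are nested and $|U_k^*|=|U\cap V_k|$. Consequently the total number of ones in members of $U^*$ is at most $\sum_{y\in U}c(y)$. On the other hand,
$$|U|-|U_{-i}|\le|U^*|-|U^*_{-i}|=|\{w\in U^*:w_i\ne0\}|,$$
where the equality holds because $U^*$ is closed under clearing bits. Summing over $i$ proves (4.1).

A *fiber* in direction $i$ is the set of all $2^b$ vectors with a given value of $y_{-i}$. Build a flow network with the following arcs:

- from the origin to each fiber $e$, with capacity $|e|-1$;
- from each fiber to each of its members, with capacity $1$;
- from each vector $y$ to the sink, with capacity $c(y)$.

Consider a cut, and let $U$ be the set of vectors on the origin's side. The arcs incident to a fiber $e$ contribute at least
$$\min\{|e|-1,\ |e\setminus U|\}=|e|-1-\max\{|e\cap U|-1,\ 0\}.$$
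The maxima sum, over all fibers, to the left side of (4.1). The arcs into the sink contribute its right side. So every cut has capacity at least $\sum_e(|e|-1)$, and some integral flow saturates all arcs leaving the origin.

In each fiber, exactly one member receives no flow from that fiber. Let $g_i(y_{-i})$ be block $i$ of this member. Each $i$ with $g_i(y_{-i})\ne y_i$ sends one unit of flow into $y$, so there are at most $c(y)$ such $i$. □

Using this guess alone could cost $b$ mistakes whenever it fails. The next lemma reduces the factor $b$ to a logarithm, and it charges only a constant for each wrong training label. For $z\in X^b$, write $f(z)$ for the vector of labels that $f$ gives to $z$.

**Lemma 8:** *Let $Z,Z_1,\ldots,Z_{2r}$ be independent and identically distributed in $X^b$. Let $f\in\mathcal H$, and let $\phi_1,\ldots,\phi_{2r}:X^b\to\{0,1\}^b$ be fixed maps with $\mathbf E|\phi_i(Z)-f(Z)|\le\nu$. A learner receives $Z$, all the $Z_i$, and all the $Y_i=\phi_i(Z_i)$. It predicts the bits of $f(Z)$ in order, seeing each bit after predicting it. There is a procedure, depending only on $\mathcal H$, $r$ and $b$, whose expected number of mistakes is at most*
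$$\frac{(30+2\ln b)\,d}r+41\nu.$$

**Proof:** *First stage.* For each list of $r$ blocks of points, fix maps as in Lemma 7 for the set of traces of $\mathcal H$ on that list. For $r<i\le2r$ and $z\in X^b$, take the list $Z_{r+1},\ldots,Z_{2r}$ with $z$ in place of $Z_i$. Let $g^{(i)}(z)$ be the guess for this block, computed from the labels $Y_k$ of the others.

The function $g^{(i)}$ does not depend on $Z_i$ or $Z$. Therefore, by Lemma 7,
$$\sum_{i=r+1}^{2r}\mathbf{Pr}\big(g^{(i)}(Z)\ne\phi_i(Z)\big)=\sum_{i=r+1}^{2r}\mathbf{Pr}\big(g^{(i)}(Z_i)\ne Y_i\big)\le6(d+r\nu).$$
Let $g=g^{(i)}$ for a uniformly random $i$ in this range. Since $\mathbf{Pr}(\phi_i(Z)\ne f(Z))\le\nu$,
$$\mathbf{Pr}\big(g(Z)\ne f(Z)\big)\le6d/r+7\nu. \tag{4.2}$$

*Second stage.* Let $F=\{k\le r:Y_k\ne g(Z_k)\}$. The function $g$ is independent of $Z,Z_1,\ldots,Z_r$, so (4.2) gives $\mathbf E|F|\le6d+8r\nu$.

For $i\le r$ and $z\in X^b$, define a distribution $\rho_{i,z}$ on $\{0,1\}^b$ as follows. Take the distinct traces $v$ of $\mathcal H$ on the blocks $Z_k$, $k\in F\setminus\{i\}$, together with $z$ in position $i$. Draw $v$ with probability proportional to
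$$\exp\Big(-\sum_{k\in F,\ k<i}|v_k-Y_k|\Big),$$
and let $\rho_{i,z}$ be the law of $v_i$.

For a distribution $\rho$ on $\{0,1\}^b$, put
$$\ell(\rho,y)=-\ln\sum_u\rho(u)e^{-|u-y|}.$$
This is nonnegative, and $\ell(\rho,y)\le\ell(\rho,y')+|y-y'|$. Define
$$\sigma_i(z)=\mathbf 1[\phi_i(z)\ne g(z)]\ \ell(\rho_{i,z},\phi_i(z)).$$
The function $\sigma_i$ is determined by $g$ and the $Z_k$ with $k\le r$, $k\ne i$. Hence $\mathbf E\sigma_i(Z)=\mathbf E\sigma_i(Z_i)$.

We have $\sigma_i(Z_i)=0$ unless $i\in F$. For all $i\in F$, the traces defining $\rho_{i,Z_i}$ form the same set $\mathcal T$, namely the traces of $\mathcal H$ on $(Z_k)_{k\in F}$. The sum therefore telescopes:
$$\sum_{i=1}^r\sigma_i(Z_i)=-\ln\Big(\frac1{|\mathcal T|}\sum_{v\in\mathcal T}e^{-\sum_{k\in F}|v_k-Y_k|}\Big)\le\ln|\mathcal T|+\sum_{k=1}^r|f(Z_k)-Y_k|.$$
Lemma 1, applied to $b|F|$ points with $\alpha=1/b$, gives $\ln|\mathcal T|\le|F|+d\ln b$. So, for an independent uniform $I\in\{1,\ldots,r\}$,
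$$\mathbf E\sigma_I(Z)\le(6+\ln b)\,d/r+9\nu. \tag{4.3}$$

*Prediction.* Let $y=f(Z)$, and let $\rho$ be the equal mixture of $\rho_{I,Z}$ and the point mass at $g(Z)$. The learner follows $g(Z)$ up to and including its first mistake. For each later bit $j$, it draws $u$ with probability proportional to
$$\rho(u)\exp\big(-|\{j'<j:u_{j'}\ne y_{j'}\}|\big)$$
and predicts $u_j$.

For every $j\le b$, let $p_j$ be the probability that such a draw has $u_j\ne y_j$. The total weight starts at $1$ and ends at $e^{-\ell(\rho,y)}$. At bit $j$ it is multiplied by $1-(1-1/e)p_j\le e^{-p_j/2}$. Thus $\sum_jp_j\le2\ell(\rho,y)$, and the conditional expected number of mistakes is at most
$$\mathbf 1[g(Z)\ne y]\,\big(1+2\ell(\rho,y)\big).$$

Whether or not $\phi_I(Z)=g(Z)$, one of the two halves of $\rho$ shows that $\ell(\rho,\phi_I(Z))\le\ln2+\sigma_I(Z)$. Hence
$$\ell(\rho,y)\le\ln2+\sigma_I(Z)+|y-\phi_I(Z)|.$$
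Using $1+2\ln2\le3$ together with (4.2) and (4.3), the expected number of mistakes is at most
$$3\Big(\frac{6d}r+7\nu\Big)+2\Big(\frac{(6+\ln b)d}r+9\nu\Big)+2\nu,$$
which is the stated bound. □

Lemma 8 shows the learner all the points of $Z$ at the outset, while a tracker cannot see future points. A tracker that knows the chain can simulate them. This is a form of random playout (see Rakhlin, Shamir and Sridharan, 2012).

**Theorem 9:** *Let $r\ge\tau$ be integers and let $W=16r\tau$. For each $\tau$-source there is a $W$-rule whose mistake probability, for every $(\Delta,D)$-admissible sequence, is at most*
$$\frac{(31+2\ln\tau)\,d}{r\tau}+657\,r\tau\Delta.$$

**Proof:** For $k=0,\ldots,8r$, take the interval of $\tau$ trials ending at time $-k(2\tau-1)$. These intervals lie in $[-W,0]$ and have gaps $\tau$. Mark them as in Lemma 3(a). If fewer than $2r$ are marked, predict $0$. By Hoeffding's inequality, this happens with probability at most $e^{-r}\le1/r^2\le1/(r\tau)$.

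Otherwise, let $Z_1,\ldots,Z_{2r}$ be the first $2r$ marked pieces. Starting from $x_0$, simulate $\tau-1$ further steps $x_1,\ldots,x_{\tau-1}$ of the chain. Choose $J$ uniformly from $\{1,\ldots,\tau\}$ and let
$$Z=(x_{1-J},\ldots,x_{\tau-J}),$$
so that $x_0$ is the $J$th point of $Z$. Run the procedure of Lemma 8 with $b=\tau$. Give it the observed labels of the $Z_i$ and of the first $J-1$ points of $Z$, and output its $J$th prediction.

The probability that $f_{-a}(x_{-a})\ne f_0(x_{-a})$ for some $0<a<\tau$ is at most $\tau^2\Delta\le r\tau\Delta$. At this cost, we may analyze the experiment in which $Z$ is labeled by $f_0$.

Condition on the marks. Each $Z_i$ now occupies fixed trials, so its labels are $\phi_i(Z_i)$ for a fixed map $\phi_i$. Every target in the window is within $W\Delta$ of $f_0$, so the hypothesis of Lemma 8 holds with $f=f_0$ and $\nu=\tau W\Delta$. By Lemma 3(a) and stationarity, given $J=j$ the blocks $Z,Z_1,\ldots,Z_{2r}$ are independent stationary runs of length $\tau$. Neither their joint law nor the maps $\phi_i$ depend on $j$.

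The mistake probability given $J=j$ is thus the probability that the procedure errs on bit $j$, in a single experiment common to all $j$. Averaging over $j$ gives at most
$$\frac1\tau\Big(\frac{(30+2\ln\tau)d}r+41\tau W\Delta\Big)=\frac{(30+2\ln\tau)d}{r\tau}+656\,r\tau\Delta.$$
Adding the two exceptional probabilities completes the proof. □

**Corollary 10:** *There is an absolute constant $c_2>0$ such that, for every $\tau$, the class $\mathcal H$ is $(\epsilon,\Delta,\tau)$-trackable whenever*
$$\Delta\le\frac{c_2\,\epsilon^2}{d\,\ln(2\min\{\tau,1/\epsilon\})}.$$

**Proof:** If $\tau\ge\epsilon^{-1/2}$, then $\ln\frac1\epsilon\le2\ln\min\{\tau,1/\epsilon\}$, and Corollary 6 applies.

Otherwise $\min\{\tau,1/\epsilon\}=\tau$. Take $r=\lceil4(31+2\ln\tau)d/(\epsilon\tau)\rceil$. Then $r\ge\tau$ and $r\tau\le8(31+2\ln\tau)d/\epsilon$. Apply Theorem 9 with drift $2\Delta$. Its first term is at most $\epsilon/4$, and so is its second if $c_2$ is small enough. Lemma 4 finishes the proof. □

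## 5 Limits on the tolerable drift

In this section we show that Corollaries 6 and 10 are tight for the two classes considered by Helmbold and Long. These are $HALFSPACES_n$, the sets $\{x\in\mathbf Q^n:w\cdot x\ge a\}$ with rational coefficients, and $BOXES_n$, the products of $n$ closed rational intervals.

Their argument lets the target grow, unobserved, along $d$ separate segments, each hiding one random bit. We keep the idea of unobserved growth but replace each segment by a binary tree of depth $L$, which hides $L$ bits. With independent examples this would gain nothing, because a positive example deep in the tree reveals all the turns above it. Our chain visits the nodes from the top down, so the learner must guess each turn before any later one is revealed.

We first describe the construction for a general forest. Here $d$ counts copies of the forest. Let the forest have $K$ nodes $v_1,\ldots,v_K$, listed with parents before children. Let $T$ be a positive integer, put $q=1/(8T)$, and assume
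$$K\le T,\qquad dqK\le1/2. \tag{5.1}$$

**The class.** The domain consists of a resting point $*$ and all triples $(j,i,u)$ with $1\le j\le d$, $1\le i\le K$ and $1\le u\le T$. The triples with first entry $j$ form *copy $j$*. This is the forest obtained by replacing each node $v_i$ with the downward path $(j,i,1),\ldots,(j,i,T)$. A *path concept* contains, from each copy, one downward path that starts at a root or is empty. It does not contain $*$.

**The source.** From $*$, the *sweeping chain* moves to each $(j,1,u)$ with probability $q/T$, and otherwise stays at $*$. From $(j,i,u)$ it moves to $(j,i+1,u)$ if $i<K$, and to $*$ if $i=K$. Its stationary distribution is
$$D(*)=\frac1{1+dqK}\ge\frac23,\qquad D(j,i,u)=D(*)\,\frac qT.$$

Fix a trial $m>2T$. Let $E_{j,i}$ be the event that $x_m=(j,i,u)$ for some $u$, and that none of $x_{m-2T},\ldots,x_{m-i}$ lies in copy $j$. For the sweeping chain, this says that the sweep in progress is the only recent visit to copy $j$.

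**Lemma 11:** *Under (5.1), the sweeping chain is a $\tau$-source for every $\tau\ge2K$, and $\mathbf{Pr}(E_{j,i})\ge q/3$ for all $j,i$. If $K=2$, then $\mathbf{Pr}(E_{j,1})\ge q/3$ also holds for independent draws from $D$.*

**Proof:** Let $t\ge K$. From any initial state, the chain can be away from $*$ after $t$ steps only if a sweep began in one of the last $K$ steps. Hence $P^t(x,*)\ge1-dqK\ge1/2$. This gives (2.1) for $y=*$. For $y=(j,i,u)$ and $\tau\ge2K$,
$$P^\tau(x,y)=P^{\tau-i}(x,*)\,q/T\ge D(y)/2.$$

The probability that $x_m=(j,i,u)$ for some $u$ is $D(*)q\ge2q/3$. In that case $x_{m-i}=*$. The time-reversed chain runs the same sweeps backward, and from $*$ it enters copy $j$ with probability $q$. So the conditional probability that $E_{j,i}$ fails is at most $2Tq=1/4$.

For independent draws with $K=2$, each draw lies in copy $j$ with probability at most $2q$. The conditional probability of failure is then at most $4Tq=1/2$. □

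**The targets.** Suppose that for each $j$ we have chosen a downward path of $L$ nodes starting at a root of the original forest. It corresponds to a path of $LT$ points in copy $j$. The *growing sequence* is empty through trial $m-2T$. On each of the next $T$ trials, it gains the next $L$ points of each chosen path. From trial $m-T$ on it is constant. Since $K\le T$, a sweep in progress at trial $m$ is labeled entirely by the final target.

For $\epsilon\le1/200$ we always take $T=\lfloor dL/(50\epsilon)\rfloor$. Then
$$T\ge\frac{dL}{100\epsilon},\qquad6.25\,\epsilon\le dLq\le12.5\,\epsilon, \tag{5.2}$$
and the drift of the growing sequence is at most
$$dL\cdot\frac qT=\frac{dL}{8T^2}\le\frac{1250\,\epsilon^2}{dL}. \tag{5.3}$$

**Lemma 12:** *Let $n\ge3d$. The domain above can be mapped injectively into $\mathbf Q^n$ so that every path concept is the restriction of a halfspace. The same is true for boxes.*

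**Proof:** Number the points of each copy $1,\ldots,KT$ in depth-first preorder. For a point $p$, let $l_p$ be its number minus $\frac12$, and let $r_p$ be the largest number in its subtree plus $\frac12$. The path ending at point number $t$ contains $p$ exactly when $l_p\le t\le r_p$. The value $t=0$ describes the empty path. A path concept is thus given by integers $t_1,\ldots,t_d$.

For halfspaces, give each copy three coordinates. Map a point $p$ of copy $j$ to $(1,\ l_p+r_p,\ l_pr_p)$ in those coordinates and to zero elsewhere. Map $*$ to the origin. Use the weights $(-t_j^2,\ t_j,\ -1)$ for copy $j$. The inner product with $p$ is $(t_j-l_p)(r_p-t_j)$. This is at least $1/4$ if $p$ is on the path and is negative otherwise, so the threshold $1/4$ works.

For boxes, give each copy two coordinates and let $S=KT+1$. Map $p$ to $(l_p,\ S-r_p)$ in the coordinates of its copy and to zero elsewhere. Map $*$ to $(-1,0,\ldots,0)$. Use the sides $[0,t_j]\times[0,S-t_j]$ for copy $j$, and $[0,1]$ in the unused coordinates. □

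**Theorem 13:** *Let $n\ge3$, $\epsilon\le1/200$, $\tau\in\{1,2,\ldots,\infty\}$ and $R=\min\{\tau,1/\epsilon\}$. Let $\mathcal H$ be $HALFSPACES_n$ or $BOXES_n$, and suppose that*
$$\Delta\ge\frac{50000\,\epsilon^2}{n\ln2R}.$$
*There is an ergodic finite-state Markov source, which is a $\tau$-source if $\tau$ is finite, with the following property. For every strategy and every sufficiently large $m$, some $(\Delta,D)$-admissible sequence makes the mistake probability on trial $m$ exceed $\epsilon$. In particular, $\mathcal H$ is not $(\epsilon,\Delta,\tau)$-trackable.*

**Proof:** Let $d=\lfloor n/3\rfloor\ge n/5$. By Lemma 12 it suffices to work with path concepts. Take the forest of nonempty binary strings of length at most $L$, ordered by the prefix relation. List the strings by length, and lexicographically within each length. Thus $K=2^{L+1}-2$.

If $\tau\ge4$, let $L\ge1$ be the largest integer for which $K\le\min\{\tau/2,\ 1/(100\epsilon)\}$, and use the sweeping chain. If $\tau<4$, let $L=1$ and use independent draws from $D$. In both cases $K\le1/(100\epsilon)$, so (5.2) implies (5.1). By Lemma 11, the source is of the required kind.

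In both cases $2^{L+2}>R/100$, so $\ln2R\le(L+10)\ln2\le8L$. By (5.3), every growing sequence is $(\Delta,D)$-admissible.

Fix $m>2T$. Choose $z_1,\ldots,z_d\in\{0,1\}^L$ uniformly, independently of each other and of the points. Use the growing sequence whose $j$th path consists of the nonempty prefixes of $z_j$. For a string $w$ of length $k<L$, let $i$ be the index with $v_i=w0$, and define
$$B_{j,w}=E_{j,i}\cap\{z_j\text{ begins with }w\}.$$
These events are disjoint, because $x_m$ determines $j$ and $w$. By Lemma 11, $\mathbf{Pr}(B_{j,w})\ge2^{-k}q/3$. Their total probability is therefore at least $dLq/3$.

Condition on $B_{j,w}$, on all the points, and on all $z_{j'}$ with $j'\ne j$. We check that every label seen before trial $m$ is now determined.

- Labels outside copy $j$ do not depend on $z_j$.
- Labels through trial $m-2T$ are $0$.
- Every remaining point of copy $j$ belongs to the sweep in progress, and its node precedes $w0$ in the list. If that node has length at most $k$, its label is $1$ exactly when it is a prefix of $w$. If it has length $k+1$, it does not begin with $w$, so its label is $0$.

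The label of $x_m$ is $1$ exactly when bit $k+1$ of $z_j$ is $0$, and this bit is still uniform. So the strategy errs with conditional probability $1/2$. By (5.2), its overall mistake probability is at least $dLq/6>\epsilon$. Some fixed choice of $z_1,\ldots,z_d$ therefore also gives mistake probability greater than $\epsilon$. □

The VC-dimensions of $HALFSPACES_n$ and $BOXES_n$ are $n+1$ and $2n$. So Theorem 13 matches Corollary 10 to within an absolute constant, simultaneously in $n\ge3$, $\epsilon\le1/200$ and $\tau$.

The same source shows why we did not simply minimize disagreements. Let $CHAINS_d$ be the class on $\{*\}\cup(\{1,\ldots,d\}\times\{1,2,\ldots\})$ whose concepts are the sets $\{(j,x):x\le a_j\}$ for integers $a_1,\ldots,a_d\ge0$. It has VC-dimension $d$ and is a discrete form of Helmbold and Long's class $BASIC_d$.

**Theorem 14:** *Let $2\le\tau<\infty$ and $\epsilon\le1/200$. Consider a strategy for $CHAINS_d$ that assigns arbitrary nonnegative weights to the past examples and predicts with a concept of least weighted disagreement, taking each $a_j$ as small as possible in case of ties. If*
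$$\Delta\ge\frac{1250\,\epsilon^2}{d\lfloor\tau/2\rfloor},$$
*there is a $\tau$-source such that, on every sufficiently late trial, some $(\Delta,D)$-admissible sequence makes the mistake probability exceed $\epsilon$.*

**Proof:** Take the forest to be a single path with $K=L=\lfloor\tau/2\rfloor$ nodes. Then (5.2) implies (5.1), and the path concepts are restrictions of members of $CHAINS_d$. Use the sweeping chain and the growing sequence that fills every copy. This sequence is admissible by (5.3).

On $E_{j,i}$, every positive example seen in copy $j$ belongs to the sweep in progress, and so precedes $x_m$ along the path. Raising $a_j$ beyond the last positive example cannot reduce the weighted disagreement. The strategy therefore predicts $0$, while the label is $1$. By Lemma 11 and (5.2), the mistake probability is at least $dKq/3>\epsilon$. □

Letting $\tau$ grow, we see that such a strategy tolerates no positive drift over the family of all ergodic sources, even for this simple class.

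## 6 Conclusions

For stationary Markov examples with separation mixing time $\tau$, the tolerable drift in the worst case over classes of VC-dimension $d$ has order $\epsilon^2/(d\ln(2\min\{\tau,1/\epsilon\}))$, with halfspaces and boxes witnessing the limit. The logarithm in the bound of Helmbold and Long can thus be removed in general only when $\tau$ is bounded. With the logarithm in place, their rate holds for all stationary ergodic examples, although a different algorithm is needed to achieve it.

Several questions remain. The start-up period supplied by Lemma 4 is uniform over $\tau$-sources but very long, and our strategies search through all traces of the class. We do not know whether the rate of Corollary 10 can be reached with a polynomial start-up period, or efficiently for natural classes.

Section 4 uses condition (2.1) to obtain exactly independent blocks. For nonreversible chains, it would be interesting to get the same bound from the total variation mixing time alone. Finally, the sweeping chain depends on moving in one direction. We do not know whether reversible chains force any loss relative to $\epsilon^2/d$.

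## References

T.M. Adams and A.B. Nobel, (2010). Uniform convergence of Vapnik-Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38(4):1345–1367.

D. Aldous and U. Vazirani, (1990). A Markovian extension of Valiant's learning model. *31st Symposium on Foundations of Computer Science*, 392–396.

K.B. Athreya and P. Ney, (1978). A new approach to the limit theory of recurrent Markov chains. *Transactions of the AMS*, 245:493–501.

G.M. Benedek and A. Itai, (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, (1989). Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4):929–965.

A. Chernov and F. Zhdanov, (2010). Prediction with expert advice under discounted loss. *Algorithmic Learning Theory*.

P. Frankl, (1983). On the trace of finite sets. *Journal of Combinatorial Theory A*, 34:41–45.

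D. Gamarnik, (2003). Extension of the PAC framework to finite and countable Markov chains. *IEEE Transactions on Information Theory*, 49(1):338–345.

S. Hanneke and L. Yang, (2019). Statistical learning under nonstationary mixing processes. *AISTATS*, PMLR 89:1678–1686.

D. Haussler, (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69(2):217–232.

D. Haussler, N. Littlestone, and M.K. Warmuth, (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292.

D.P. Helmbold and P.M. Long, (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14:27–45. Numbering follows Technical Report UCSC-CRL-91-26.

D.A. Levin and Y. Peres, (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

N. Littlestone and M.K. Warmuth, (1994). The weighted majority algorithm. *Information and Computation*, 108(2):212–261.

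P.M. Long, (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3):337–354.

E. Nummelin, (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318.

A. Rakhlin, O. Shamir, and K. Sridharan, (2012). Relax and randomize: from value to algorithms. *NIPS 25*.

B.I.P. Rubinstein, P.L. Bartlett, and J.H. Rubinstein, (2009). Shifting: one-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences*, 75(1):37–59.

N. Sauer, (1972). On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147.

S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin, (2026). Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576.

B. Yu, (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1):94–116.

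I. Ziemann and S. Tu, (2022). Learning with little mixing. *NeurIPS 35*.
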